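# OSCILLATING GEODESICS: RIGIDITY OF ORTHOGONAL PROJECTION FOR RIEMANNIAN MANIFOLDS MODULO COMPACT GROUP ACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A geodesic oscillates if the distance from some point has strict local minima at two different points of the geodesic. In geodesic principal component analysis this produces spurious scores. We consider quotients, of dimension at least two, of complete connected Riemannian manifolds by compact groups of isometries. Those on which no generalized geodesic oscillates are exactly the compact rank one symmetric spaces and the simply connected manifolds without focal points. In the compact case the rigidity is local. If a compact quotient without boundary, of dimension at least three, carries a non-empty open set of non-oscillating geodesics, then it has no singular points, and along these geodesics it is locally isometric to a compact rank one symmetric space. For compact real analytic quotients we obtain a dichotomy: either the quotient is a rank one symmetric space, or almost every generalized geodesic oscillates. In particular, almost every generalized geodesic oscillates on Kendall's shape spaces $\Sigma_m^k$ with $3\le m<k$.

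*Key words and phrases:* Focal points, geodesic PCA, Kepler's equation, orbit spaces, rank one symmetric spaces, shape analysis, tautness.

## 1. Introduction

In this paper we ask on which spaces the projection of a data point onto a geodesic is free of spurious local solutions. We first explain where the question comes from, and then describe the answer and its relation to previous work.

**Scores and Oscillation.** Huckemann, Hotz and Munk (2010) base principal component analysis on a quotient $Q=M/G$ on *generalized geodesics*, the projections of horizontal geodesics of $M$. The score of a datum $q$ on such a curve $\delta$ is found by minimizing $t\mapsto d(q,\delta(t))$. They call $\delta$ *oscillating* if, for some $q$, this function has several strict local minima. They note that great circles do not oscillate, and prove the same for the geodesics of Kendall's planar shape spaces, which are complex projective spaces (their Theorem 5.4). For shapes in three or more dimensions they report numerical evidence that oscillation is the rule (their Remark 5.5).

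The well-behaved examples are smooth and highly symmetric, whereas the others are singular. It is natural to wonder which of the two features matters. Could a suitable deformation of a sphere, or a mildly singular quotient, be as convenient for computing scores as a complex projective space?

**Results.** Let $M$ be complete and connected, let $G$ be compact, and let $\dim Q\ge2$. We abbreviate "compact rank one symmetric space" by CROSS. These spaces are the round spheres, the real, complex and quaternionic projective spaces, and the Cayley plane. We prove the following.

1. No generalized geodesic oscillates if and only if $Q$ is a CROSS or a simply connected manifold without focal points (Theorem 2.2).
2. If $Q$ is compact, has no boundary, and carries a non-empty open set of non-oscillating geodesics, then $Q$ is smooth everywhere. If also $\dim Q\ge3$, then $Q$ is locally a CROSS along these geodesics (Theorem 2.3).
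3. If $M$ is real analytic and $Q$ is compact, then $Q$ is a CROSS or almost every generalized geodesic oscillates (Theorem 2.4).

No curvature bound or homogeneity is assumed, nor that geodesics are closed.

**Previous Work.** For a closed curve, non-oscillation is a Riemannian version of the spherical two-piece property of Banchoff (1970). A related notion of tautness in Riemannian manifolds, based on the energy on path spaces, was developed by Terng and Thorbergsson (1997); see also Leitschkis (2006) and Wiesendorf (2014). Our condition involves only the distance function. The link between uniqueness of projections onto geodesics and absence of focal points is classical, cf., O'Sullivan (1974). The substance of the present paper is thus the compact case.

The closest rigidity results concern *Blaschke manifolds*, whose injectivity radius equals their diameter. The conjecture that these are CROSSes was proved for surfaces by Green (1963), and for spheres by Berger, Kazdan, Weinstein and Yang, cf., Besse (1978) and McKay (2016). A recent preprint, OpenAI (2026), gives a proof in full generality. We recall that Hebda studied Blaschke manifolds with taut geodesics, but have not been able to consult that work. We claim no novelty for spaces already known to be Blaschke. Other characterizations by the behavior of geodesics are due to Shankar, Spatzier and Wilking (2005) and Schmidt and Souto (2010). These results impose a condition on *all* geodesics of a smooth manifold. Theorems 2.3 and 2.4 start from an arbitrarily small open set of geodesics in a possibly singular space, and our proofs use no case of the Blaschke conjecture.

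The paper is organized as follows. Section 2 contains the statements and some elementary facts. In Section 3 we show that a stably non-oscillating geodesic has a *pole*, a point at constant distance from it, in every normal direction. In Section 4 we show that the geodesic, seen from a pole, is a round circle. This step adapts Kuiper's argument that tight curves are planar, cf., Cecil and Ryan (1985). In the main case the circle is traversed according to Kepler's equation, and comparing different poles forces the curvature tensor to be parallel. The global statements follow in Section 5, and shape spaces are treated in Section 6. Surfaces need a separate argument, given in Appendix A.

## 2. Generalized Geodesics and Oscillation

### 2.1. The quotient

Throughout, $M$ is a smooth, complete, connected, finite-dimensional Riemannian manifold on which a compact Lie group $G$ acts isometrically. We write $\pi:M\to Q=M/G$ for the projection and $d$ for the quotient metric, and assume $n:=\dim Q\ge2$. Geodesics have unit speed and are defined on $\mathbb R$.

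Principal orbits are called *regular* points and form the set $Q^*$. All other points are *singular*. The *strata* are the components of the sets of orbits of one type. The *boundary* $\partial Q$ is the closure of the union of the strata of dimension $n-1$. We use these standard facts, cf., Bredon (1972) and Grove (2002).

- **(F1)** $Q^*$ is open and dense, and is a connected Riemannian manifold. Each vector $v$ in its unit tangent bundle $SQ^*$ determines a generalized geodesic $\delta_v$, which depends continuously on $v$. The map $v\mapsto\delta_v'(t)$ is a local diffeomorphism wherever $\delta_v(t)\in Q^*$.
- **(F2)** Any two points are joined by a minimizing generalized geodesic. If one endpoint is regular, so are all interior points. Every generalized geodesic satisfies $d(\delta(t),\delta(t+s))=|s|$ for fixed $t$ and small $|s|$.
- **(F3)** Let $H_x$ be the horizontal space and $G_x$ the isotropy group at $x\in M$. Then $\dim H_x/G_x=n$ and, uniformly for bounded $\xi,\eta\in H_x$,
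$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}d(\pi\exp_x\varepsilon\xi,\ \pi\exp_x\varepsilon\eta)=\min_{g\in G_x}|\xi-g\eta| .$$

Whenever we say that $Q$ is a manifold or a CROSS, we include the assertion $Q=Q^*$.

### 2.2. The main theorems

**Definition 2.1.** A generalized geodesic $\delta$ *oscillates* if there is $q\in Q$ such that $t\mapsto d(q,\delta(t))$ has strict local minima at times $t_1,t_2$ with $\delta(t_1)\ne\delta(t_2)$. Let
$$N:=\{v\in SQ^*:\delta_v\text{ does not oscillate}\},$$
and let $\Omega$ be the interior of $N$.

The condition $\delta(t_1)\neq\delta(t_2)$ ensures that a minimum is not counted again when a closed geodesic repeats itself. By (F1), $\Omega$ is invariant under the geodesic flow.

**Theorem 2.2.** *No generalized geodesic on $Q$ oscillates if and only if $Q$ is a CROSS or a simply connected Riemannian manifold without focal points.*

**Theorem 2.3.** *Suppose that $Q$ is compact, $\partial Q=\emptyset$, and $\Omega\ne\emptyset$. Then*

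(a) *$Q$ has no singular points, and every $\delta_v$ with $v\in\Omega$ is simple and closed;*

(b) *if $n\ge3$, every point on one of these geodesics has a neighborhood isometric to an open subset of a CROSS.*

**Theorem 2.4.** *Suppose that $M$ and its metric are real analytic and that $Q$ is compact. Then either $Q$ is a CROSS, or $N$ is a closed set of measure zero in $SQ^*$.*

### 2.3. Wells and peaks

Given $q$ and $\delta$, put $f(t)=d(q,\delta(t))$. A compact interval $I$ is a *well* if $\min_If$ is smaller than the values of $f$ at both ends of $I$. It is a *peak* if $\max_If$ is larger than both of these values. Wells and peaks persist under small changes of $q$ and $\delta$.

**Lemma 2.5.** *$\delta$ oscillates if and only if, for some $q$, there are two wells with disjoint images under $\delta$. In that case there is a non-empty open set of points $q$ for which $f$ has a local minimum that is not global. The set $N$ is closed.*

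**Proof.** Small intervals around two minima as in Definition 2.1 are wells with disjoint images.

Conversely, let $I_1,I_2$ be such wells. Move $q$ slightly to a regular point outside both arcs at which the two Lipschitz functions $d_j=d(\cdot,\delta(I_j))$ are differentiable. Every shortest path from $q$ to $\delta(I_j)$ starts in the direction $-\nabla d_j$, so the nearest point of $\delta(I_j)$ is unique. By (F2) it is visited at isolated times, and these are strict local minima of $f$.

The two nearest points differ, so either the values or the gradients of $d_1$ and $d_2$ differ at $q$. Hence $d_1\ne d_2$ on an open set near $q$, and there one of the two wells contains a non-global local minimum. Finally, the criterion is open in $\delta$. ∎

Let $B$ be the set of $v\in SQ^*$ such that $\delta_v$ meets a singular point. Let $B_0\subset B$ consist of those $v$ for which $\delta_v$ meets a stratum of dimension at most $n-2$, or meets a stratum of dimension $n-1$ perpendicularly.

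**Lemma 2.6.** *$B_0$ has measure zero. A generalized geodesic that meets a stratum of dimension $n-1$ neither tangentially nor perpendicularly oscillates. Consequently $B\cap N$ has measure zero, and so has $B$ if $\partial Q=\emptyset$.*

**Proof.** The first claim is a dimension count, cf., Lytchak and Thorbergsson (2010, Section 4.1). The horizontal unit vectors over a stratum of dimension $k$ form a $G$-manifold whose orbit space has dimension $k+n-1$. The perpendicular ones over a stratum of dimension $n-1$ have an orbit space of dimension $n-1$. Modulo $G$, the vectors in question are therefore covered by countably many manifolds of dimension at most $2n-3$. Flowing them out covers $B_0$ by smooth images of manifolds of dimension at most $2n-2<\dim SQ^*$.

Let $\pi(x)$ lie in a stratum of dimension $n-1$. Then $H_x=H^0\oplus H^1$, where $G_x$ fixes $H^0$ and is transitive on the unit sphere of $H^1$. Consider $\delta(t)=\pi\exp_xt(\xi_0+\xi_1)$ with non-zero $\xi_i\in H^i$ and $|\xi_0+\xi_1|=1$. Put $q_\varepsilon=\pi\exp_x(\varepsilon\xi_1/|\xi_1|)$. By (F3),
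$$\varepsilon^{-2}d(q_\varepsilon,\delta(\varepsilon t))^2\to t^2-2|t||\xi_1|+1 .$$
The minima of the limit, at $t=\pm|\xi_1|$, correspond to different points of $H_x/G_x$. For small $\varepsilon$ we get two wells with disjoint images.

If instead $\xi_1=0$, then $G_x$ fixes the whole horizontal geodesic, which never meets $Q^*$. Thus $B\cap N\subset B_0$, and $B=B_0$ if $\partial Q=\emptyset$. ∎

**Lemma 2.7.** (a) *If $v\in N\setminus B$, then $\delta_v$ is simple and closed, or injective and proper. In the latter case there are no peaks for any $q$.*

(b) *If $v\in\Omega$ and $q\in Q$, then every well contains a global minimum of $f$, and every peak contains a global maximum. In particular, strict local extrema of $f$ are global.*

**Proof.** (a) At a transversal self-intersection, (F3) gives two wells with disjoint images for a suitable nearby $q$. A geodesic in $Q^*$ cannot return to a point with reversed velocity. So $\delta=\delta_v$ is simple and closed, or injective.

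Suppose it is injective, with $\delta(t_j)\to z$ and $|t_j|\to\infty$. A subsequence of the curves $\delta(t_j+\cdot)$ converges locally uniformly to a generalized geodesic through $z$. By (F2), for small $\varepsilon$ and large $j$ in this subsequence, the intervals $[t_j-\varepsilon,t_j+\varepsilon]$ are wells for $q=z$. Infinitely many of them have disjoint images, a contradiction. Hence $\delta$ is proper.

In either case $f$ is a proper function on the circle or line $\delta(\mathbb R)$. Each set $\{f<c\}$ is connected there, since two components would contain two disjoint wells. This excludes wells that miss the global minimum and peaks that miss the global maximum. On a line it excludes peaks altogether.

(b) We have just proved the claim for $v\in\Omega\setminus B$. This set is dense in $\Omega$ by Lemma 2.6, and failure of the claim is an open condition on $v$. ∎

**Lemma 2.8.** *If $v\in\Omega$ and $\delta_v$ has period $L$, then $\delta_{\tilde v}$ has period $L$ for all $\tilde v$ near $v$.*

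**Proof.** Fix a small $\varepsilon>0$. For $\tilde v$ near $v$ and $|s|\le\varepsilon/4$, the interval $[L-\varepsilon,L+\varepsilon]$ is a well for $\delta_{\tilde v}$ and $q=\delta_{\tilde v}(s)$. By Lemma 2.7 the minimum on it is zero. So $\delta_{\tilde v}$ retraces its initial arc, and it has a period $L(\tilde v)$ close to $L$.

This period is the time at which $\delta_{\tilde v}$ crosses a small hypersurface orthogonal to $\tilde v$ through its foot point. Hence it is smooth in $\tilde v$. In the first variation formula for the horizontal lifts the two boundary terms cancel, so $L(\tilde v)$ is constant. ∎

## 3. Poles

### 3.1. Distance spheres

For a unit vector $u$ at $p\in Q^*$, let $\ell(u)=\sup\{r:d(p,\delta_u(r))=r\}$. By (F2), $\delta_u([0,\ell(u)))\subset Q^*$, and minimizing segments between regular points stay in $Q^*$. The usual arguments about the cut locus therefore apply. In particular, $d$ is smooth near $(\delta_u(r),p)$ for $0<r<\ell(u)$.

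As long as $\delta_u$ stays in $Q^*$ and has no point conjugate to $p$ up to time $r$, define a symmetric operator $S_r$ on $u^\perp$ by $S_rx=-J'(0)$. Here $J$ is the Jacobi field along $\delta_u$ with $J(0)=x$ and $J(r)=0$. This operator is the Hessian at $p$ of the length of the geodesic close to $\delta_u$ that ends at $\delta_u(r)$. For $r<\ell(u)$, this length is the distance to $\delta_u(r)$. The following facts are standard.

- **(S1)** $S_r$ is positive definite for small $r$, and $\partial_r\langle S_rx,x\rangle=-|J'(r)|^2<0$ for $x\neq0$.
- **(S2)** As $r$ increases to a first conjugate time, $\langle S_rx,x\rangle\to-\infty$ for all $x$ outside a proper subspace of $u^\perp$.
- **(S3)** If $u\notin B$ and $\ell(u)<\infty$, then $\delta_u(\ell(u))$ is conjugate to $p$ along $\delta_u$, or is reached by a second minimizing segment.

For (S2), observe that $\langle S_rx,x\rangle$ is the minimum of the index form over fields with end values $x$ and $0$. At the conjugate time this form is unbounded below unless $x\perp Y'(0)$ for every Jacobi field $Y$ vanishing at both ends.

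### 3.2. Existence of poles

From now until the end of Section 4, we assume that $Q$ is compact, $\partial Q=\emptyset$, and $\Omega\ne\emptyset$.

A *frame* is an orthonormal pair $(v,u)$ with $v\in\Omega$. A *pole* of the frame is a point $q=\delta_u(\rho)$, with $0<\rho\le\ell(u)$, such that
$$d(q,\delta_v(t))=\rho\qquad\text{for all }t\in\mathbb R .$$
Let $W_1$ be the open set of frames for which $\langle S_\rho v,v\rangle=0$ for some $\rho<\ell(u)$. By (S1), this $\rho$ is unique and depends smoothly on the frame. Let $W_2$ be the interior of the complement of $W_1$. Then $W:=W_1\cup W_2$ is open and dense in the set of frames.

**Proposition 3.1.** *Every frame has a pole, and $Q$ has no singular points.*

**Proof.** Let $(v,u)\in W_1$. The function $d(\delta_u(r),\delta_v(\cdot))$ has a strict local minimum at $0$ for $r<\rho$, and a strict local maximum at $0$ for $\rho<r<\ell(u)$. By Lemma 2.7 it is everywhere at least $r$ in the first case, and at most $r$ in the second. Letting $r\to\rho$ shows that $\delta_u(\rho)$ is a pole.

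Next let $(v,u)\in W_2$ with $u\notin B$, and put $\ell=\ell(u)$ and $q=\delta_u(\ell)$. For all unit $\tilde v\perp u$ near $v$ we have $\langle S_r\tilde v,\tilde v\rangle>0$ for $r<\ell$. By (S2), $q$ is not conjugate to the foot point $p$. By Lemma 2.7,
$$d(q,\delta_{\tilde v}(t))\ge\ell\qquad\text{for all }t .\tag{3.1}$$
By (S3) there is a second minimizing direction from $p$ to $q$. By (3.1) and the first variation formula it is orthogonal to all these $\tilde v$, so it equals $-u$.

Now take $\tilde v$ near $v$ and *not* orthogonal to $u$. Then $d(q,\delta_{\tilde v}(t))\le\ell-|t\langle u,\tilde v\rangle|+o(t)$. So $0$ is a strict local maximum, and hence a global one. Letting $\tilde v\to v$ and using (3.1), we see that $q$ is a pole.

Since $B$ has measure zero, a dense set of frames has poles. By compactness of $Q$, every frame has one.

Suppose that $z$ is a singular point. For $v\in\Omega\setminus B$, let $p$ be a point of the closed geodesic $\delta_v$ nearest to $z$, and let $u$ be a minimizing direction from $p$ to $z$. As $z$ is singular, $\ell(u)\le d(p,z)$. The pole $q=\delta_u(\rho)$ thus lies on the segment from $p$ to $z$, and
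$$d(z,p)\le d(z,\delta_v(t))\le d(z,q)+\rho=d(z,p).$$
So $d(z,\cdot)$ is constant along $\delta_v$. By density this holds for all $v\in\Omega$. But $d(z,\cdot)$ has a gradient of length one almost everywhere, and such a vector cannot be orthogonal to an open set of directions. ∎

Together with Lemma 2.7(a), this proves Theorem 2.3(a). By Lemma 2.8, the length of $\delta_v$ is locally constant on $\Omega$.

**Lemma 3.2.** *On $W_2$ the function $\rho:=\ell(u)$ is locally constant, and $S_\rho=0$.*

*For every frame in $W$, with foot point $p$, the pole $q=\delta_u(\rho)$ is not conjugate to $p$. Let $D(\tilde q,x)$, for $(\tilde q,x)$ near $(q,p)$, be the length of the geodesic from $x$ to $\tilde q$ close to $\delta_u|_{[0,\rho]}$. Then*
$$D\big(\delta_{\tilde u}(\rho(\tilde v,\tilde u)),\ \delta_{\tilde v}(t)\big)=\rho(\tilde v,\tilde u)\tag{3.2}$$
*for all nearby frames $(\tilde v,\tilde u)$ and all small $|t|$.*

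**Proof.** On $W_1$ we have $D=d$, and there is nothing more to prove.

Let $(v,u)\in W_2$ and $\ell=\ell(u)$. We now know that $Q$ is a compact manifold, so $B=\emptyset$ and the cut time is continuous. The preceding proof applies to $u_s=\delta_u'(s)$ for small $s$ and gives
$$\delta_u(s+\ell(u_s))=\delta_u(s-\ell(u_s)).$$
If $\delta_u'(\ell)$ and $\delta_u'(-\ell)$ were linearly independent, this would force $s+\ell(u_s)=\ell$ and $s-\ell(u_s)=-\ell$, which is false for $s\ne0$. These two velocities cannot be opposite. So $\delta_u$ has period $2\ell(u)$. The same holds for all vectors near $u$, and this period is locally constant by the argument at the end of Lemma 2.8.

The geodesic defining $D$ therefore closes up with length $2\ell$, and $d\le\min(D,2\ell-D)$. Wherever $d=\ell$ we get $D=\ell$, which proves (3.2). Differentiating (3.2) twice gives $\langle S_\ell\tilde v,\tilde v\rangle=0$ for an open set of unit vectors $\tilde v\perp u$. Hence $S_\ell=0$. ∎

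## 4. Curvature along Non-Oscillating Geodesics

### 4.1. The view from a pole

Fix $(v,u)\in W$ with pole $q$, and write $\gamma=\delta_v$. For small $t$, consider the geodesic from $q$ to $\gamma(t)$ that defines $D$. Let $w(t)$ be its initial direction at $q$, and let $u(t)$ be its unit tangent at $\gamma(t)$, pointing towards $q$. Then $(\gamma'(t),u(t))$ is again a frame in $W$ with pole $q$, and
$$u(0)=u,\qquad u'(0)=-S_\rho v .$$
Let $\mathcal J$ be the space of normal Jacobi fields along $\gamma$. For $(\xi,J)\in\mathcal T:=T_qQ\oplus\mathcal J$, put
$$h_{\xi,J}(t)=\langle\xi,w(t)\rangle+\langle J(t),u(t)\rangle .$$
If $q$ and $\gamma$ are varied with velocities $\xi$ and $J$, the first variation of $D(q,\gamma(t))$ is $-h_{\xi,J}(t)$.

**Lemma 4.1.** *The curve $w$ runs along a round circle. If $\varphi(t)$ is its angle on this circle, oriented so that $\psi:=\varphi'>0$, then every $h_{\xi,J}$ lies in the span of $1,\cos\varphi,\sin\varphi$.*

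**Proof.** For $(\tilde q,\tilde v)$ near $(q,v)$ in $Q\times SQ$, let $f(t)=D(\tilde q,\delta_{\tilde v}(t))$, and let $Z=\{f'(0)=f''(0)=0\}$. Write $\tilde q=\delta_{\tilde u}(r)$ in polar coordinates about the foot point of $\tilde v$. Then $f'(0)=-\langle\tilde u,\tilde v\rangle$, and where this vanishes, $f''(0)=\langle S_r\tilde v,\tilde v\rangle$.

By (S1), the map $(f'(0),f''(0))$ is a submersion, even as a function of $\tilde q$ alone. Thus $Z$ is a submanifold of codimension two. It consists of the pairs (pole, $\tilde v$) of the nearby frames. By (3.2), $f$ is constant at every point of $Z$. Hence $h_{\xi,J}$ is constant for $(\xi,J)$ in
$$\mathcal T_0:=\{h_{\xi,J}'(0)=h_{\xi,J}''(0)=0\}=\mathcal T\cap TZ,$$
a subspace of codimension two in $\mathcal T$.

It follows that the $h_{\xi,J}$, together with the constants, span a three-dimensional space. By the submersion property, this space is already spanned by $1$ and the coordinates of $w$. So $w$ spans an affine plane. As $|w|=1$, it lies on a circle. Finally, $w'\ne0$ because $\gamma(t)=\exp_q(\rho w(t))$. ∎

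The function $\psi$ depends smoothly on the frame. The span of $1,\cos\varphi,\sin\varphi$ is the solution space of
$$h'''=ah'+3\beta h'',\qquad\text{where }\ \beta:=\psi'/\psi,\quad a:=\beta'-2\beta^2-\psi^2 .\tag{4.1}$$

Let $R=R(\cdot,\gamma')\gamma'$ be the Jacobi operator on $(\gamma')^\perp$. For $h=\langle J,u\rangle$ the Jacobi equation gives
$$h''=\langle J,u''-Ru\rangle+2\langle J',u'\rangle,$$
$$h'''=\langle J,u'''-R'u-3Ru'\rangle+\langle J',3u''-Ru\rangle .$$
At any given time $J$ and $J'$ are arbitrary, so (4.1) is equivalent to
$$3u''=Ru+au+6\beta u',\tag{4.2}$$
$$u'''=R'u+3Ru'+au'+3\beta(u''-Ru).\tag{4.3}$$
Since $|u|=1$, the inner product of (4.2) with $u$ yields
$$3|u'|^2=-a-\langle Ru,u\rangle .\tag{4.4}$$

Now put
$$4\mu:=2\beta'-\beta^2+\psi^2,\qquad P:=R-\mu .$$
Differentiate (4.2), compare with (4.3), and eliminate $u''$ using (4.2). The result is
$$2R'u+8Pu'-8\beta Ru-(a'-a\beta)u=0 .$$
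Both $a'-a\beta$ and $2\mu'-8\beta\mu$ equal $\beta''-5\beta\beta'+2\beta^3-\beta\psi^2$. Therefore
$$4Pu'=4\beta Pu-P'u .\tag{4.5}$$

### 4.2. Kepler's equation

In this subsection the metric is scaled so that $\gamma$ has length $2\pi$. We consider frames in $W$ with $u'(0)=-S_\rho v\ne0$. By Lemma 3.2, these lie in $W_1$.

The form $\omega(J,K)=\langle J,K'\rangle-\langle J',K\rangle$ is symplectic on $\mathcal J$. For $x\perp\gamma'(t)$, let $Y[t,x]\in\mathcal J$ be the field with value $0$ and derivative $x$ at time $t$. Then
$$\omega(J,Y[t,x])=\langle J(t),x\rangle .\tag{4.6}$$

**Lemma 4.2.** *If $u'(0)\ne0$, then for a suitable origin of $\varphi$ and some $e\geq0$,*
$$t=\varphi-e\sin\varphi+\mathrm{const}.\tag{4.7}$$

**Proof.** *Step 1: all minimizing segments from $q$ to $\gamma$.* Let $\sigma$ be a minimizing segment from $q$ to $\gamma(t)$, where now $t\in\mathbb R$ is arbitrary. Denote its direction at $q$ by $w_\sigma$, and its direction at $\gamma(t)$, pointing towards $q$, by $u_\sigma$. Since $q$ is a pole, $u_\sigma\perp\gamma'(t)$.

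An element $(\xi,J)\in\mathcal T_0$ is tangent to a curve $(q_s,v_s)$ in $Z$. Along this curve $d(q_s,\delta_{v_s}(t))=\rho_s$ for all $t$, with $\rho_s$ smooth. A variation of $\sigma$ with these endpoints has length at least $\rho_s$, with equality at $s=0$. So the two derivatives at $s=0$ agree, and
$$\langle\xi,w_\sigma\rangle+\omega(J,Y[t,u_\sigma])=h_{\xi,J}(0)\qquad\text{for all }(\xi,J)\in\mathcal T_0 .$$
Since $\mathcal T_0$ has codimension two, all pairs $(w_\sigma,Y[t,u_\sigma])$ lie in one affine plane in $T_qQ\oplus\mathcal J$. By Lemma 4.1, this plane projects bijectively onto the plane of the circle. Write $w_\varphi$ for the point of the circle with angle $\varphi$. The point above it is $(w_\varphi,Y_\varphi)$, where
$$Y_\varphi=A_0+A_1\cos\varphi+A_2\sin\varphi,\qquad A_i\in\mathcal J .$$
Thus for every $\sigma$ there is a $\varphi$ with $w_\sigma=w_\varphi$ and $Y[t,u_\sigma]=Y_\varphi$.

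The fields $A_0,A_1,A_2$ are linearly independent. Indeed, for $h=\langle J,u\rangle=\omega(J,Y_{\varphi(t)})$, the three functionals $h(0),h'(0),h''(0)$ of $J$ are independent because $u'(0)\neq0$ is orthogonal to $u$. Moreover, by (4.6),
$$\omega(Y_{\varphi(0)},Y_{\varphi(t)})=t+O(t^2).$$
So the $A_i$ cannot all vanish at the same time. For each fixed $t$, the vector-valued trigonometric polynomial $\varphi\mapsto Y_\varphi(t)$ is therefore not identically zero.

*Step 2: the angle is globally defined.* Let
$$\Sigma=\{(t,\varphi)\in\mathbb R\times\mathbb R/2\pi\mathbb Z:\ \exp_q(\rho w_\varphi)=\gamma(t)\}.$$
Every point of $\Sigma$ corresponds to a minimizing segment. Hence $Y_\varphi(t)=0$ and $|Y_\varphi'(t)|=1$ on $\Sigma$. The set $\Sigma$ is closed and projects onto $\mathbb R$. By compactness of the circle, the same holds for the set $\Sigma'$ of its non-isolated points.

At $(t_1,\varphi_1)\in\Sigma'$, expand $Y_\varphi(t)=0$ to first order along a sequence in $\Sigma$. This shows that $\partial_\varphi Y_{\varphi_1}(t_1)$ is a multiple of $Y_{\varphi_1}'(t_1)$.

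Suppose that $(t_1,\varphi_2)\in\Sigma'$ as well, with $\varphi_2\ne\varphi_1$. A non-zero trigonometric polynomial of degree one with two distinct zeros is a fixed vector times a scalar function with simple zeros. So the unit vectors $Y'_{\varphi_1}(t_1)$ and $Y'_{\varphi_2}(t_1)$ are parallel, and $Y_{\varphi_2}=\pm Y_{\varphi_1}$. This contradicts the independence of the $A_i$.

Hence $\Sigma'$ is the graph of a continuous $2\pi$-periodic map $t\mapsto\varphi(t)$ into the circle, which extends the local angle function. The angle determines $\gamma(t)$, and $\gamma$ is simple. So this map is an increasing homeomorphism of $\mathbb R/2\pi\mathbb Z$. Its inverse $\tau$ is smooth, because $\gamma(\tau(\varphi))=\exp_q(\rho w_\varphi)$.

*Step 3: the speed.* Differentiating $Y_\varphi(\tau(\varphi))=0$ and using (4.6) gives
$$\frac{d\tau}{d\varphi}=\omega(Y_\varphi,\partial_\varphi Y_\varphi)=\omega(A_1,A_2)+\omega(A_0,A_2)\cos\varphi-\omega(A_0,A_1)\sin\varphi .$$
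The mean of the left side over the circle is $1$. After a shift of $\varphi$, this is (4.7). ∎

**Lemma 4.3.** *Two frames $(v,u_1),(v,u_2)\in W$ with $u_j'(0)\ne0$ have the same function $\psi$ near $t=0$.*

**Proof.** By continuity we may assume $\langle u_1,u_2\rangle\ne0$. Distinguish the objects belonging to the two frames by indices. The trigonometric polynomial
$$(\varphi,\theta)\mapsto\omega(Y^1_\varphi,Y^2_\theta)$$
vanishes at $(\varphi_1(t),\varphi_2(t))$, since both fields vanish at time $t$. It is not identically zero, since its value at $(\varphi_1(0),\varphi_2(t))$ is $t\langle u_1,u_2\rangle+O(t^2)$.

By (4.7), the functions $z_j=e^{i\varphi_j}$ are analytic near $t=0$. We have just seen that they are algebraically dependent. So the field $\mathbb C(z_1,z_2)$ of meromorphic germs has transcendence degree at most one. This field contains
$$g:=\varphi_1-\varphi_2=e_1\sin\varphi_1-e_2\sin\varphi_2+\mathrm{const}$$
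as well as $e^{ig}=z_1/z_2$. If $g$ were non-constant, then $g$ and $e^{ig}$ would be algebraically independent. Hence $g$ is constant. ∎

By (4.7), $1/\psi=1-e\cos\varphi$. Put $\lambda:=\psi^3$ and $F:=1/(2\psi^2)$. Then $F'=e\sin\varphi$, and so
$$F''=\psi-1,\qquad\beta'=2\beta^2+\psi^2-\lambda,\qquad a=-\lambda,\qquad4\mu=3\beta^2+3\psi^2-2\lambda .\tag{4.8}$$

### 4.3. Local symmetry

**Proof of Theorem 2.3(b).** Let $n\ge3$, and let $U$ be the open set of foot points of $\Omega$. We first show that $\nabla R=0$ on $U$. Suppose not, and restrict attention to a non-empty open set $\Omega'\subset\Omega$ over whose foot points $\nabla R$ never vanishes. We may assume that all its geodesics have length $2\pi$.

*Step 1: degenerate frames.* There is no non-empty open set of frames over $\Omega'$ on which $u$ is an eigenvector of $R(\cdot,v)v$. Otherwise, by analyticity on the connected Stiefel manifold of orthonormal pairs, the same would hold for all pairs at each of the foot points. By Schur's lemma the curvature would be locally constant there.

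If $S_\rho v=0$ on an open subset of $W$ over $\Omega'$, then $u'\equiv0$ near $t=0$ for these frames. By (4.2), $u$ is then an eigenvector of $R$, which has just been excluded. Thus
$$W':=\{(v,u)\in W:\ v\in\Omega',\ S_\rho v\ne0\}$$
is open and dense among the frames over $\Omega'$.

By Lemma 4.3, $\psi$ is a smooth function of $v$ alone on the open projection of $W'$ to $\Omega'$. The same is true of $\beta,\lambda,\mu$ and $P$. Choose a non-empty open subset $\Omega''$ of this projection on which $P$ has constant rank.

*Step 2: the Jacobi operator.* By (4.4), the vectors $u'$ are locally bounded. Passing to limits from $W'$, we find for *every* frame $(v,u)$ over $\Omega''$ a normal vector $u'\perp u$ satisfying (4.5).

Let $E=\operatorname{im}P$, so that $E^\perp=\ker P$ within $v^\perp$. By (4.5), $P'$ maps into $E$. Being symmetric, it vanishes on $E^\perp$. If $x(t)$ is a section of $E^\perp$ along the geodesic, then $Px'=-P'x=0$. So $E^\perp$ and $E$ are parallel. Also $E\ne0$ by Step 1.

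On $E$ define $X=\beta-\frac14P^{-1}P'$. Denoting $E$-components by a subscript, (4.5) reads
$$(u')_E=Xu_E .$$
For $u\in E$ this gives $\langle Xu,u\rangle=\langle u',u\rangle=0$. So $X$, and hence $X'$, is skew-symmetric. Since $PX=\beta P-\frac14P'$ is symmetric, it follows that
$$PX=-XP .$$

For frames in $W'$, the $E$-component of (4.2) is
$$3(X'+X^2)u_E=(R-\lambda+6\beta X)u_E .$$
For fixed $v$ these vectors $u_E$ span $E$, so this is an identity of operators on $E$. Its symmetric part is $R-\lambda=3X^2$. Hence $P$ commutes with $X$. It also anticommutes with $X$ and is invertible on $E$, so $X=0$.

We conclude that
$$R=\lambda\ \text{ on }E,\qquad R=\mu\ \text{ on }E^\perp,\qquad\lambda\ne\mu,\qquad S_\rho v=-u'\in E^\perp\ \text{ on }W' .\tag{4.9}$$
In particular $E^\perp\ne0$. From (4.8) we compute $\lambda'=3\beta\lambda$ and $\mu'=\beta(4\mu-\lambda)$. Therefore, on $v^\perp$,
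$$R'=4\beta R-\beta\lambda .\tag{4.10}$$

*Step 3: $\psi$ depends only on the foot point.* Fix a foot point $p$ of $\Omega''$. Extend the functions homogeneously to an open cone in $T_pQ$, with $\psi,\beta$ of degree one and $\lambda,\mu$ of degree two. Thus $\lambda|v|=\psi^3$.

The operators $R=R(\cdot,v)v$ and $R'=(\nabla_vR)(\cdot,v)v$ are polynomial in $v$. By (4.9), $R$ and the identity of $v^\perp$ are linearly independent. So (4.10) determines $\beta$ and $\beta\lambda$ as rational functions of $v$.

The function $\beta$ is not identically zero. Otherwise $(\nabla_vR)(\cdot,v)v=0$ for all $v\in T_pQ$, and this implies $\nabla R=0$ at $p$, cf., Besse (1978, Chap. 2) or Szabó (1991). Hence $\lambda$ is rational. It is a root of the characteristic polynomial of $R(\cdot,v)v$, which is monic with polynomial coefficients. So $\lambda$ is a polynomial, that is, a quadratic form.

Taking the trace in (4.9) shows that $\mu$ is a quadratic form too. By the last identity in (4.8), which is homogeneous, $\psi^2$ is rational. Now
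$$\lambda^2|v|^2=(\psi^2)^3 .$$
The irreducible polynomial $|v|^2$ divides the left side exactly once or three times, and its multiplicity must be divisible by three. So $\lambda$ is a multiple of $|v|^2$.

Returning to unit vectors, $\psi$ and $F$ are smooth functions of the foot point alone. Moreover $dF\ne0$, because $\beta\not\equiv0$ in each fiber.

*Step 4: the contradiction.* By (4.8), $\nabla^2F(v,v)=\psi-1$ for an open set of unit vectors. Hence $\nabla_x\nabla F=(\psi-1)x$ for all $x$. Differentiating gives
$$R(x,y)\nabla F=d\psi(x)y-d\psi(y)x .$$
As $d\psi=-\lambda\,dF$, we obtain
$$\langle R(x,v)v,\nabla F\rangle=\lambda\,dF(x)\qquad\text{for }x\perp v .$$
For $x\in E^\perp$ the left side equals $\mu\,dF(x)$. So $E^\perp$ is orthogonal to $\nabla F$. By (4.9), $\langle S_\rho v,\nabla F\rangle=0$ for all frames in $W'$ over $\Omega''$.

Choose such a frame with $u$ not parallel to $\nabla F$, and let $z\ne0$ be the component of $\nabla F$ in $u^\perp$. Keep $u$ fixed, and regard $\rho$ as a function of $v$, homogeneous of degree zero, on an open cone in $u^\perp$. Then
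$$\langle S_{\rho(v)}v,v\rangle=0,\qquad\langle S_{\rho(v)}v,z\rangle=0 .$$
Differentiating the first equation and using (S1) shows that $\nabla\rho$ is a non-zero multiple of $S_\rho v$. So $\rho$ is not locally constant, while $d\rho(z)=0$.

Differentiating the second equation in the direction $z$ now gives $\langle S_{\rho(v)}z,z\rangle=0$. Thus $\langle S_rz,z\rangle=0$ for $r$ in an interval, contradicting (S1). This proves $\nabla R=0$ on $U$.

*Step 5: the model space.* For $v\in\Omega$, the Jacobi operator is now parallel along $\delta_v$. By Lemma 2.8 all normal Jacobi fields are periodic, so the operator is positive definite on $v^\perp$. In a symmetric space of rank at least two, every vector lies in a flat plane. Hence the local model has rank one and positive curvature. ∎

## 5. From Local to Global

### 5.1. Coverings

**Lemma 5.1.** *Suppose that $Q$ is a compact manifold, locally isometric to a CROSS, and that $\Omega\neq\emptyset$. Then $Q$ is a CROSS.*

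**Proof.** Write $Q=\widetilde Q/\Gamma$ with $\widetilde Q$ a simply connected CROSS, and let $v\in\Omega$. Since $\delta_v$ is simple and closed, its preimage $C\subset\widetilde Q$ is a finite disjoint union of closed geodesics. We claim that $C$ is connected.

Otherwise, choose a shortest segment $xy$ between different components, of length $2b$. It is normal to $C$. Apply Proposition 3.1 to the frame at $x$ pointing along the segment. We get a point $\tilde q$ on the geodesic from $x$ through $y$, at parameter $\rho$, which has infinitely many nearest points in $C$, all at distance $\rho$. Since $d(\tilde q,y)\le|2b-\rho|$, we have $\rho\le b$.

Let $x'$ be one of these nearest points. If $x'$ is not in the component of $y$, the path $x'\tilde qy$ joins different components and has length $2b$. It is therefore unbroken, and $x'=x$. If $x'$ is in the component of $y$, the path $x\tilde qx'$ joins different components and has length $2\rho\le2b$. Then $\rho=b$, the path is unbroken, and $x'=y$. So there are at most two nearest points, a contradiction.

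Consequently, every $g\in\Gamma$ preserves each geodesic in an open set of geodesics of $\widetilde Q$. The geodesics through a point $x$ in an open set of directions have only $x$ in common, except on a sphere, where they also share $-x$. Hence $\Gamma$ is trivial, or $Q$ is a real projective space. ∎

### 5.2. The classification

**Proof of Theorem 2.2.** In its standard embedding, cf., Tai (1968), a CROSS has round circles as geodesics, and Euclidean distance is a strictly increasing function of intrinsic distance. The distance from a point to a round circle has at most one strict local minimum.

On a simply connected manifold without focal points, $d(q,\cdot)$ is smooth away from $q$ and its level sets have positive definite second fundamental form. Every critical point of $t\mapsto d(q,\delta(t))^2$ is then a non-degenerate minimum, so there is only one. This proves sufficiency.

Conversely, assume that no generalized geodesic oscillates. Then $\Omega=SQ^*$, and $\partial Q=\emptyset$ by Lemma 2.6.

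Suppose first that $Q$ is compact. It is a manifold by Theorem 2.3(a). If $n\ge3$, it is locally a CROSS by Theorem 2.3(b). If $n=2$, its geodesics have a common period by Lemma 2.8, and it has constant positive curvature by Proposition A.1. In both cases Lemma 5.1 applies.

Now suppose that $Q$ is not compact. For given $L>0$, the set of $v$ for which $\delta_v$ has period $L$ is closed, and it is open by Lemma 2.8. If it were non-empty it would be all of the connected space $SQ^*$, and $Q$ would be bounded. So no $\delta_v$ is periodic. By Lemma 2.7(a) there are no peaks for $v\notin B$. As peaks persist under perturbation, there are none for any $v$.

Let $u\notin B$, and suppose $\ell(u)<\infty$. A conjugate cut point would produce a peak, by (S2). A second minimizing direction $u_2$ would produce a peak along $v=(u-u_2)/|u-u_2|$, since $\langle v,u\rangle>0>\langle v,u_2\rangle$. This contradicts (S3). So $\ell(u)=\infty$ for $u\notin B$, and by continuity for all $u\in SQ^*$.

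By (F2), $Q=Q^*$, and every exponential map is a diffeomorphism. The absence of peaks gives $S_r\ge0$ for all $r$, and then $S_r>0$ by (S1). This says that there are no focal points. ∎

### 5.3. The analytic dichotomy

We need two further published results.

First, the distance function of a compact real analytic Riemannian manifold is subanalytic (Tamm (1981)). Bounded subanalytic sets are closed under Boolean operations and projections, and have interior points if they have positive measure (Bierstone and Milman (1988)).

Second, let an Alexandrov space have curvature at least $-1$ and non-empty boundary. Then $\chi=\sinh d(\cdot,\text{boundary})$ satisfies $\chi''\le\chi$, in the generalized sense, along geodesics in the interior (Petrunin (2007, Section 3.3)). After scaling, a compact quotient $Q$ is an Alexandrov space with this curvature bound, and its Alexandrov boundary is $\partial Q$.

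**Proof of Theorem 2.4.** The set $N$ is closed by Lemma 2.5. Assume that it has positive measure. We show that $Q$ is a CROSS.

By Lemmas 2.6 and 2.7, for some integer $j$ the set
$$N_j=\{v\in N:\delta_v\text{ has a period in }(0,j]\}$$
has positive measure. The manifold $M$ is compact, and both the action and the geodesic flow are analytic. The horizontal lift of $N_j$ to $TM$ is defined from these and the distance function by a first order formula with bounded variables. So it is subanalytic. Hence $N_j$ has interior points, and $\Omega\ne\emptyset$.

By Lemma 2.8, the geodesics in some non-empty open set have a common period $L$. Near any $v$ with period $L$, the time $L$ map of the geodesic flow is an analytic map into $SQ^*$. So the interior of the set of such $v$ is closed. By connectedness, all $\delta_v$ have period $L$.

Suppose that $\partial Q\neq\emptyset$, and let $A=\{v\in SQ^*:\delta_v\text{ misses }\partial Q\}$. This set contains $\Omega\setminus B$, and it is open by periodicity. As $A\cap B\subset B_0$, the set $A\setminus B$ is dense in $A$.

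For $v\in A\setminus B$, the function $\chi\circ\delta_v$ is positive on $\mathbb R$ and satisfies $\chi''\le\chi$. This forces $|\chi'|\le\chi$. Indeed, if this failed at $t_0$, the upper bound
$$\chi(t_0)\cosh(t-t_0)+\chi'(t_0)\sinh(t-t_0)$$
for $\chi(t)$ would become negative. Hence
$$\chi(\delta_v(t))\ge e^{-|t|}\chi(\delta_v(0)).$$
This inequality passes to limits, so $A$ is closed in $SQ^*$. Then $A=SQ^*$, which is absurd because every point of $Q$ lies on some $\delta_v$. We conclude that $\partial Q=\emptyset$.

By Theorem 2.3(a), $Q$ is an analytic manifold. If $n\ge3$, then $\nabla R$ vanishes on an open set, hence everywhere, and $Q$ is locally a CROSS. If $n=2$, identity (A.1) holds on $\Omega$, hence on all of $SQ$, and Proposition A.1 applies. Lemma 5.1 completes the proof. ∎

## 6. Application: Kendall's Shape Spaces

Kendall's shape space $\Sigma^k_m$ is the quotient of the unit sphere $S^k_m$ of real $m\times(k-1)$ matrices by left multiplication with $SO(m)$. The space of reflection shapes is $S^k_m/O(m)$.

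**Corollary 6.1.** *Let $Q=\Sigma^k_m$ with $3\le m<k$, or $Q=S^k_m/O(m)$ with $2\le m<k$. For all $v$ in an open dense subset of $SQ^*$ of full measure, $\delta_v$ oscillates. For each such $v$ there is a non-empty open set of shapes whose distance along $\delta_v$ has a local minimum that is not global.*

**Proof.** The sphere is compact and analytic, and $\dim Q\ge2$. Pre-shapes of rank $m$ have trivial isotropy, whereas those of rank one do not. So $Q$ has singular points. Apply Theorem 2.4 and Lemma 2.5. ∎

This proves the assertion about oscillation in Remark 5.5 of Huckemann et al. (2010). It also shows that their result for planar shapes is lost as soon as mirror images are identified.

**Example 6.2.** Exceptional geodesics do exist. Let $b(t)$ be a great circle of unit vectors in $\mathbb R^{k-1}$, and let $\delta(t)$ be the collinear shape of $e_1b(t)^T$, where $e_1\in\mathbb R^m$ is a unit vector and $m\ge2$. This is a generalized geodesic of period $\pi$. For every pre-shape $x$,
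$$\cos d([x],\delta(t))=\max_{g\in SO(m)}e_1^Tgx\,b(t)=|x\,b(t)| .$$
The square of the right side lies in the span of $1,\cos2t,\sin2t$. So $\delta$ does not oscillate.

Similarly, the coordinate circles of a rectangular flat torus do not oscillate. The open set in Theorem 2.3 thus cannot be replaced by a single geodesic.

## 7. Discussion

On a compact analytic quotient of dimension at least two, oscillation is either absent or almost universal, and it is absent only on the rank one symmetric spaces. Smoothness alone does not prevent it. On any other such space, a local search for the score on a typical geodesic can be trapped for an open set of data. Our results do not bound the size of that set.

We conclude with three problems that are not settled here.

**Smooth Metrics.** Theorem 2.3(b) determines the metric only along the non-oscillating geodesics. We do not know whether its hypotheses force all of $Q$ to be a CROSS when the metric is merely smooth.

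**Surfaces.** Theorems 2.2 and 2.4 include $n=2$, but Theorem 2.3(b) does not. For smooth surfaces our local argument gives only the differential equation (A.1).

**Counting Minima.** For the design of algorithms, it would be useful to know the largest number of local minima that can occur along a generalized geodesic of $\Sigma^k_m$.

## Appendix A: Surfaces

Let $Q$ be a compact surface with Gauss curvature $K$. Along a geodesic, a unit normal field $u$ is parallel. So (4.2) and (4.3) reduce to $a=-K$ and $K'=3\beta K$. By (4.1),
$$\beta'=2\beta^2+\psi^2-K,\qquad\beta''=4\beta\beta'+2\beta\psi^2-3\beta K .$$
Therefore
$$9K^2K'''-45KK'K''+40K'^3+9K^3K'=0,\tag{A.1}$$
because the left side equals
$$27K^3(\beta''-6\beta\beta'+4\beta^3+\beta K)=-54K^3\beta\,(\beta'-2\beta^2-\psi^2+K).$$
Here primes denote derivatives along $\delta_v$ at $t=0$. Since $W$ is dense in the set of frames, (A.1) holds for all $v\in\Omega$.

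**Proposition A.1.** *Suppose that all geodesics of a compact connected surface have a common period $L$, and that (A.1) holds along all of them. Then $K$ is a positive constant.*

**Proof.** Normal Jacobi fields are periodic, so there are conjugate points, and $K$ is positive somewhere. Let $p$ be a point where $K$ is maximal, and consider a geodesic starting at $p$.

As long as $K>0$, put $r=K^{-1/3}$ and $F=r^2/2$. Then (A.1) is equivalent to
$$F'''+KF'=0 .$$
Since $F'(0)=0$, we have $F'=Hj$. Here $H=F''(0)\ge0$, and $j$ solves $j''+Kj=0$ with $j(0)=0$ and $j'(0)=1$. In particular, $F$ is bounded on bounded intervals, so $K$ remains positive for all time. Integrating once gives
$$F''=\frac1r-\kappa,\qquad\kappa=\frac1{r(p)}-H .$$

Suppose that $H>0$. Periodicity forces $\kappa>0$. With $e=1-\kappa r(p)\in(0,1)$, the solution is the Kepler motion
$$r=\frac{1-e\cos\theta}{\kappa},\qquad t=\kappa^{-3/2}(\theta-e\sin\theta).$$
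Its least period $T=2\pi\kappa^{-3/2}$ must divide $L$. So $H$ takes only countably many values as the initial direction varies. Being continuous, it is the same for all directions at $p$.

If this common value is zero, then $K$ is constant along all geodesics from $p$, and we are done. Otherwise, in every direction,
$$j(T/2)=0,\qquad j'(T/2)=\frac{F''(T/2)}{H}=-\frac{1-e}{1+e}.$$
The first equation says that all geodesics from $p$ meet in one point $p'$ at time $T/2$. The second says that their arrival directions define a map from the unit circle at $p$ to the unit circle at $p'$ with constant speed strictly between $0$ and $1$. This is impossible, since the speed of such a map is the absolute value of its degree. ∎
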